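# Gaussian Comparison and Weak Convergence for Empirical Processes of Locally Dependent Arrays

Claude

*Autonomous unpublished manuscript*

We consider triangular arrays of real random variables whose $n$-th row is identically distributed and $(m-1)$-dependent, with $m=m(n)$. We compare the unnormed empirical process with the Gaussian process of the same covariance. Their expected oscillations over any set agree up to universal factors and an additive term of order $m$. Consequently, for any norming $s_n$ with $m/s_n\to0$, the empirical process converges weakly in the supremum norm to a tight limit if and only if its Gaussian counterpart does. The condition $m/s_n\to0$ cannot be replaced by $m/s_n\le\varepsilon$. The theorem of Einmahl and Ruymgaart, in which $s_n^2=n(2m-1)$, is a special case. Stationarity is not assumed, and the results extend to marginals dominated by a common measure.

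*Key words:* local dependence, empirical process, fluctuation inequality, generic chaining, weak convergence.

*AMS Subject Classification:* Primary 60F17, secondary 62G30, 60G15.

## 1. Introduction and Motivation

Let $X_{n,1},\dots,X_{n,n}$ be $(m-1)$-dependent real random variables, where $m=m(n)$ may be unbounded, and put

$$S_n(t)=\sum_{i=1}^n\big(\mathbf 1\{X_{n,i}\le t\}-\mathbf P\{X_{n,i}\le t\}\big),\qquad t\in\mathbb R. \tag{1.1}$$

Einmahl and Ruymgaart [8], Theorem 5.1, proved weak convergence of $S_n/\sqrt{n(2m-1)}$. They assumed that $m/n\to0$, that each row is identically distributed, that the marginal c.d.f.'s converge uniformly, and that the normed covariances converge. Their norming corresponds to the strongest possible dependence and is imposed by the tightness proof ([8], Remark 5.1). If the variance of $S_n(t)$ is of smaller order than $nm$, the limit is zero and the distribution of $S_n$ remains undetermined. This happens, for instance, for the truncated linear processes of Section 6.

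The following model will be our running example. Let $n=Nm$ with $m\ge2$, and let the row consist of $N$ independent blocks of length $m$, each distributed as

$$\begin{cases}(U,\dots,U),\ \ U\text{ uniform on }\{\tfrac1m,\dots,\tfrac mm\},&\text{with probability }p=p(n),\\ \text{a uniform random permutation of }(\tfrac1m,\dots,\tfrac mm),&\text{with probability }1-p.\end{cases} \tag{1.2}$$

The variance is of order $nmp$, so it may lie anywhere below $nm$.

We treat general normings. Let $G_n$ be the centered Gaussian process with the covariance of $S_n$. For identically distributed rows we prove in Section 4 that

$$C^{-1}\,\mathbf E\|G_n\|_\infty-m\ \le\ \mathbf E\|S_n\|_\infty\ \le\ C\big(\mathbf E\|G_n\|_\infty+m\big), \tag{1.3}$$

with a universal constant $C$, together with local versions. Our main result, Theorem 5.1, states that for such rows, whenever $m/s_n\to0$, the processes $S_n/s_n$ converge weakly to a tight limit if and only if the $G_n/s_n$ converge to that limit. In this range weak convergence is therefore a property of the covariance functions alone. No logarithmic factor enters the condition on $m$, and model (1.2) shows that the condition is sharp.

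For a single sum, the central limit theorems of Berk [2] and Romano and Wolf [15] were superseded by that of Janson [10]; see [11] for rates. For bounded summands with a sum of standard deviation $s_n$, Janson's condition holds when $m/s_n\to0$. Our functional result thus needs no further restriction on $m$.

Functional limit theorems under mixing, such as those in [7], [14] and recently [5], use the norming $\sqrt n$ and a mixing rate that does not deteriorate with $n$. Gaussian approximations for high-dimensional $m$-dependent vectors ([4], [3]) can be applied to $S_n$ on a grid, but they involve logarithms of the grid size and nondegeneracy conditions. For independent observations, Andersen, Giné, Ossiander and Zinn [1] combined majorizing measures with local bracketing conditions. We know of no earlier form of (1.3) or of Theorem 5.1.

The proofs rest on an asymmetry. The centered count of a block in a short interval can be large and positive, but it cannot be very negative. Large counts therefore cannot cancel between neighbouring blocks, and they must show up in the variance (Lemma 4.1). For the upper bound we chain monotonically, so that only lower tails of the links are needed. For the lower bound we show that every large set of points contains a sizeable subset on which $S_n$ is nearly Gaussian, and then use Talagrand's partitioning theorem [16]. Section 3 provides the required results on row sums.

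## 2. Locally Dependent Arrays and Their Gaussian Counterparts

Throughout, the $n$-th row is $(m-1)$-dependent: $(X_{n,i})_{i\le k}$ and $(X_{n,i})_{i\ge k+m}$ are independent for every $k$. The letter $C$ denotes universal constants, which may change from line to line.

**Assumption 2.1.** For each $n$ there are a probability measure $\nu=\nu_n$ on $\mathbb R$ and a number $\kappa=\kappa(n)\ge1$ such that

$$\mathbf P\{X_{n,i}\in B\}\le\kappa\,\nu(B)\qquad\text{for all Borel sets }B\text{ and }i=1,\dots,n. \tag{2.1}$$

For identically distributed rows this holds with $\kappa=1$. Atoms are allowed.

The variance of $S_n(t)-S_n(s)$ is at most $2nm\kappa\,\nu(s,t]$ for $s<t$. By Dudley's theorem we may therefore take the paths of $G_n$ to be uniformly continuous functions of $\nu(-\infty,t]$. In particular they are bounded, right-continuous, and vanish at $-\infty$.

For nonempty $T\subset\mathbb R$ write $\operatorname{osc}_Tx=\sup_{s,t\in T}(x(t)-x(s))$ and

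$$d_n(s,t)=\|S_n(t)-S_n(s)\|_2,\qquad D_n(T)=\sup_{s,t\in T}d_n(s,t),\qquad g_n(T)=\mathbf E\operatorname{osc}_TG_n. \tag{2.2}$$

Clearly $D_n(T)\le Cg_n(T)$. Every $T$ has a countable subset from which each point of $T$ can be reached by a nonincreasing sequence. By right-continuity, the oscillations of $S_n$ and $G_n$ over $T$ are thus increasing limits of oscillations over finite subsets. We write $\operatorname{med}$ for the smallest median.

It is convenient to work in units of $\kappa m$. Cut the row into $N=\lceil n/m\rceil$ consecutive blocks of length $m$, the last possibly shorter, and put

$$Y_j=\frac1{\kappa m}\sum_{i\in\text{block }j}\delta_{X_{n,i}},\qquad j=1,\dots,N.$$

These random measures satisfy

$$Y_1,\dots,Y_N\text{ are 1-dependent},\qquad Y_j(\mathbb R)\le1,\qquad \mathbf EY_j\le\nu. \tag{2.3}$$

In Section 4 the symbols $S,G,d,D,g$ without subscript denote $S_n,G_n,d_n,D_n,g_n$ divided by $\kappa m$. Thus $S(t)-S(s)=\sum_j(Y_j(s,t]-\mathbf EY_j(s,t])$.

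**Example 2.1.** In model (1.2) let $F_n$ be the marginal c.d.f. Permutation blocks contribute nothing to $S_n$, so

$$S_n(t)=m\sum_{j=1}^NI_j\big(\mathbf 1\{U_j\le t\}-F_n(t)\big), \tag{2.4}$$

with independent Bernoulli$(p)$ variables $I_j$. Hence $G_n$ is distributed as $\sqrt{nmp}\;\mathcal B\circ F_n$, where $\mathcal B$ is a Brownian bridge. If $p=1/m$, two entries of a block take each pair of values with probability $m^{-2}$, so the row is pairwise independent.

## 3. A Bernstein Inequality and a Central Limit Theorem

We need two estimates in terms of the actual variance of a 1-dependent sum. Related results are in Lemańczyk [13] and in [10], [11]. We prove the forms used below by combining Janson's martingale [10], blocks cut according to variance as in Hafouta [9], and the stopping argument of Hoffmann-Jørgensen (see [12], Chapter 6).

Let $\xi_1,\dots,\xi_N$ be centered 1-dependent random vectors in $\mathbb R^k$ with coordinates bounded in absolute value by $b$, and let $W=\sum_j\xi_j$. Put $\eta_j=\mathbf E(\xi_{j+1}\mid\xi_1,\dots,\xi_j)$, with $\eta_0=\eta_N=0$. Then

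$$\Delta_j=\xi_j+\eta_j-\eta_{j-1}$$

are martingale differences with sum $W$ and coordinates bounded by $3b$. For every interval $I$ of indices,

$$\text{each coordinate of }\ \sum_{j\in I}(\xi_j-\Delta_j)\ \text{ is at most }2b\text{ in absolute value.} \tag{3.1}$$

**Lemma 3.1.** *If $k=1$, then*

$$\mathbf P\big\{|W|>C(\sqrt u\,\|W\|_2+ub)\big\}\le e^{-u},\qquad u\ge1. \tag{3.2}$$

*In particular, $\|W\|_3\le C(\|W\|_2+b)$.*

*Proof.* Take $b=1$ and write $V=\mathbf EW^2=\sum_j\mathbf E\Delta_j^2$. Cut $\{1,\dots,N\}$ into consecutive intervals, closing an interval as soon as its sum of the $\mathbf E\Delta_j^2$ reaches 1. There are at most $V+1$ intervals, and on each this sum is at most 10.

Let $[i_0,i_1]$ be one of them. By (3.1) and Doob's inequality, for every $i\in[i_0,i_1]$,

$$\mathbf P\Big\{\max_{i\le j\le i_1}|\xi_i+\dots+\xi_j|>7\Big\}\le\frac{10}{25}<\frac12. \tag{3.3}$$

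For $x\ge0$ let $Q(x)$ be the probability that $|\xi_{i_0}+\dots+\xi_j|>x$ for some $j\le i_1$, and let $\tau$ be the first such $j$. The partial sums up to time $\tau+1$ are at most $x+2$ in absolute value. So the level $x+9$ can be exceeded only if the event in (3.3) occurs with $i=\tau+2$. Since $\{\tau=j\}$ is independent of $(\xi_i)_{i\ge j+2}$, we obtain $Q(x+9)\le Q(x)/2$.

The sums over the intervals therefore have uniformly exponential tails. Those of odd rank are independent, and so are those of even rank. Bernstein's inequality, applied to both families, gives $|W|\le C(\sqrt{u(V+1)}+u)$ with probability at least $1-e^{-u}$. □

For random vectors $W,W'$ let $\mathcal W(W,W')$ be the supremum of $|\mathbf E\phi(W)-\mathbf E\phi(W')|$ over all $\phi$ that are 1-Lipschitz for the Euclidean norm $|\cdot|$. A star will denote the centered normal vector with the same covariance.

**Theorem 3.1.** *If $0<b\le\sigma$ and each coordinate of $W$ has variance at most $\sigma^2$, then*

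$$\mathcal W(W,W^*)\le Ck^4\sigma^{5/6}b^{1/6}. \tag{3.4}$$

*Proof.* Take $\sigma=1$, so that $\sum_j\mathbf E|\Delta_j|^2\le k$. Now close an interval as soon as its sum of the $\mathbf E|\Delta_j|^2$ reaches $b$. There are $L\le2k/b$ intervals, and on each this sum is at most $b+9kb^2\le10kb$.

Remove the last index of every interval, and let $R$ be the sum of the removed terms. By 1-dependence,

$$\mathbf E|R|^2\le3Lkb^2\le6k^2b.$$

The remaining interval sums $B_1,\dots,B_L$ are independent, with total $W-R$. By (3.1) each coordinate of $B_l$ has $L_2$-norm at most $C\sqrt{kb}$. By Lemma 3.1 the same holds for its $L_3$-norm. Hence

$$\sum_l\big(\mathbf E|B_l|^3+\mathbf E|B_l^*|^3\big)\le CL(k\sqrt b)^3\le Ck^4\sqrt b.$$

Let $\phi$ be 1-Lipschitz and put $\phi_h(x)=\mathbf E\phi(x+h\zeta)$, with $\zeta$ standard normal in $\mathbb R^k$. Then $|\phi-\phi_h|\le h\sqrt k$, and the third derivative of $\phi_h$ in any unit direction is bounded by $Ch^{-2}$. Replacing the $B_l$ one at a time by independent $B_l^*$ (Lindeberg's method) gives

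$$\mathcal W\big(W-R,(W-R)^*\big)\le2h\sqrt k+Ck^4\sqrt b\,h^{-2}.$$

Restoring $R$ costs at most $(\mathbf E|R|^2)^{1/2}$. The same is true on the normal side, as one sees by considering $(W,R)^*$. The choice $h=b^{1/6}$ yields (3.4). □

## 4. Fluctuation Inequalities for the Empirical Process

In this section $n$ is fixed.

**Theorem 4.1.** *Under Assumption 2.1, for every nonempty $T\subset\mathbb R$ and $u\ge1$,*

$$\mathbf P\big\{\operatorname{osc}_TS_n>C\big(g_n(T)+\sqrt u\,D_n(T)+u\kappa m\big)\big\}\le e^{-u}. \tag{4.1}$$

**Theorem 4.2.** *Under Assumption 2.1, for every nonempty $T\subset\mathbb R$,*

$$g_n(T)\le C\big(\operatorname{med}(\operatorname{osc}_TS_n)+\kappa m\big). \tag{4.2}$$

**Remark 4.1.** Taking $T=\mathbb R$ and integrating (4.1), we obtain (1.3), with $\kappa m$ in place of $m$. In the fluctuation inequality of [8] the Gaussian scale is $\sqrt{nm}$ times the square root of the probability of the interval, whatever the actual covariances are. That inequality has an explicit constant in the exponent and a Poisson-type tail, which we do not attempt to retain.

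By Section 2 it suffices to prove both theorems for finite $T$, in the units of (2.3). Points at $d$-distance zero carry almost surely equal values of $S$, and likewise of $G$. After discarding duplicates we may thus assume that $d$ is a metric on $T$.

We use four known facts. For (G1) and (G2) see [12], Chapter 3, and [17], Appendix A.2. For (G3) and (G4) see [16], Theorems 2.4.1 and 2.3.16.

**(G1)** *Sudakov's inequality.* There is a universal $c_0\in(0,1]$ such that $\mathbf E\max_{l\le k}G(v_l)\ge c_0a\sqrt{\log k}$ whenever $v_1,\dots,v_k$ have mutual distances at least $a/2$.

**(G2)** *Concentration.* Let $Z$ be an integrable supremum of countably many centered jointly normal variables with variances at most $\sigma^2$. Then each of the events $\pm(Z-\mathbf EZ)>\sqrt{2u}\,\sigma$ has probability at most $e^{-u}$.

**(G3)** *The majorizing measure theorem.* Put

$$\gamma_2(T)=\inf\max_{t\in T}\sum_{q\ge0}2^{q/2}D(A_q(t)).$$

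The infimum is over nested partitions $\mathcal A_q$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_q|\le2^{2^q}$, and $A_q(t)$ is the cell containing $t$. Then $C^{-1}g(T)\le\gamma_2(T)\le Cg(T)$.

**(G4)** *The partitioning theorem.* Let $r\ge4$ and $c>0$. Let $\Psi_0\ge\Psi_1\ge\cdots$ be nonnegative functions on the subsets of $T$, nondecreasing under inclusion. Suppose that

$$\Psi_q\Big(\bigcup_{l\le M}H_l\Big)\ge c\,a\,2^{q/2}+\min_{l\le M}\Psi_{q+1}(H_l),\qquad M=2^{2^{q+1}}, \tag{4.3}$$

for all $q\ge0$ and $a>0$, all $t_1,\dots,t_M\in T$ with mutual distances at least $a$, and all nonempty $H_l\subset\{t\in T:d(t,t_l)\le a/r\}$. Then $\gamma_2(T)\le Cr\big(\Psi_0(T)/c+D(T)\big)$.

Both proofs depend on the next lemma.

**Lemma 4.1.** *If $J=(s,t]$ and $\nu(J)\le\theta$, then*

$$\sum_j\mathbf E\big[Y_j(J)^2\,\mathbf 1\{Y_j(J)>6\theta\}\big]\le8\,d(s,t)^2. \tag{4.4}$$

*Proof.* Write $y_j=Y_j(J)$ and $P_j=\mathbf E(S(t)-S(s)\mid y_j)$. Only the blocks $j-1,j,j+1$ contribute to $P_j$. Since $y_i\ge0$ and $\mathbf Ey_i\le\theta$, we have $P_j\ge y_j-3\theta$. Thus $P_j\ge y_j/2$ when $y_j>6\theta$.

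The variable $P_j$ is the orthogonal projection of $S(t)-S(s)$ onto the centered square integrable functions of $y_j$. For indices $j$ of the same parity these subspaces are mutually orthogonal. Bessel's inequality gives $\sum_j\mathbf EP_j^2\le2d(s,t)^2$, and (4.4) follows. □

**Lemma 4.2.** *For $s\le t$ and $u\ge1$,*

$$\mathbf P\big\{S(t)-S(s)<-C\big(\sqrt u\,d(s,t)+u\,\nu(s,t]\big)\big\}\le e^{-u}. \tag{4.5}$$

*Proof.* Take $\theta=\nu(s,t]$, which we may assume positive, and put $z_j=y_j\mathbf 1\{y_j>6\theta\}$. Write $S(t)-S(s)=W'+W''$, where $W''=\sum_j(z_j-\mathbf Ez_j)$. By (4.4) and 1-dependence, $\mathbf{Var}\,W''\le24\,d(s,t)^2$, so $\|W'\|_2\le6d(s,t)$. The summands of $W'$ are bounded by $6\theta$. By Lemma 3.1,

$$|W'|\le C(\sqrt u\,d(s,t)+u\theta)$$

outside an event of probability at most $e^{-2u}$.

For $z\ge0$ and $\lambda\ge0$ we have the standard bound $\mathbf Ee^{-\lambda(z-\mathbf Ez)}\le\exp(\lambda^2\mathbf Ez^2/2)$. Separating odd and even $j$ by the Cauchy–Schwarz inequality, we get

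$$\mathbf Ee^{-\lambda W''}\le\exp\Big(\lambda^2\sum_j\mathbf Ez_j^2\Big)\le\exp\big(8\lambda^2d(s,t)^2\big).$$

Hence $\mathbf P\{W''<-8\sqrt u\,d(s,t)\}\le e^{-2u}$. Finally, $2e^{-2u}\le e^{-u}$. □

Lemma 3.1 alone would give $u$ instead of $u\,\nu(s,t]$ in (4.5). The factor $\nu(s,t]$ makes these terms summable along a chain.

*Proof of Theorem 4.1.* By (G3) choose partitions $\mathcal A_q$ with $\sum_q2^{q/2}D(A_q(t))\le Cg(T)$ for all $t$. Put $\mathcal P_0=\{T\}$. For $q\ge1$, let $\mathcal P_q$ be the refinement of $\mathcal A_q$ according to the value of $\lfloor4^q\nu(-\infty,t]\rfloor$. These partitions are nested, and

$$|\mathcal P_q|\le\exp(2^{q+1}),\qquad \nu(s,t]\le4^{-q}\ \text{ for }s\le t\text{ in one cell of }\mathcal P_q.$$

Let $\pi_q(t)$ be the *smallest* point of the cell of $\mathcal P_q$ containing $t$. Then $\pi_q(t)\le\pi_{q+1}(t)$, and $\pi_q(t)=t$ for large $q$.

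Choose $q_0$ with $2^{q_0}\le u<2^{q_0+1}$. There are at most $e^{2u}$ pairs $(\min T,\pi_{q_0}(t))$, and we apply (4.5) to each with $5u$ in place of $u$. For $q\ge q_0$ there are at most $\exp(2^{q+2})$ pairs $(\pi_q(t),\pi_{q+1}(t))$, and we apply (4.5) to each with $2^{q+4}$. The exceptional events have total probability at most

$$e^{-3u}+\sum_{q\ge q_0}\exp(-12\cdot2^q)\le e^{-3u}+2e^{-6u}.$$

Outside them, for all $t\in T$,

$$S(t)-S(\min T)\ge-C\Big(\sqrt u\,D(T)+u+\sum_{q\ge q_0}\big(2^{q/2}D(A_q(t))+2^{-q}\big)\Big)\ge-w, \tag{4.6}$$

where $w=C(g(T)+\sqrt u\,D(T)+u)$.

Using the *largest* point of each cell instead, we obtain, with the same bound on the exceptional probability,

$$S(\max T)-S(t)\ge-w\qquad\text{for all }t\in T. \tag{4.7}$$

Together, (4.6) and (4.7) give $\operatorname{osc}_TS\le S(\max T)-S(\min T)+2w$. By Lemma 3.1 the first difference is at most $C(\sqrt u\,D(T)+u)$, except with probability at most $e^{-2u}$. Since $2e^{-3u}+4e^{-6u}+e^{-2u}\le e^{-u}$, the theorem follows. □

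For the lower bound put $\sigma=\max(D(T),1)$.

**Lemma 4.3.** *Let $k\ge2$. Among any $k^{50}$ distinct points of $T$ there are $v_1<\dots<v_k$ such that the vector $W=(S(v_l)-S(v_1))_{l\le k}$ satisfies*

$$\mathcal W(W,W^*)\le C\sigma k^{-3}. \tag{4.8}$$

*Proof.* Call $(\min A,\max A]$ the span of a finite set $A$. Divide the points into $k^{42}$ groups of $k^8$ consecutive points. Their spans are disjoint, so one group has a span $J$ with $\nu(J)\le\theta:=k^{-42}$. Put $\Lambda_j=\{Y_j(J)>6\theta\}$.

Divide this group into $k^7$ subgroups of $k$ consecutive points. Their spans $J'$ are disjoint subsets of $J$, so $\sum_{J'}Y_j(J')^2\le Y_j(J)^2$. By (4.4), some subgroup $v_1<\dots<v_k$ satisfies

$$\sum_j\mathbf E\big[Y_j(v_1,v_k]^2\,\mathbf 1_{\Lambda_j}\big]\le8\sigma^2k^{-7}.$$

Write $W=W'+W''$, where $W''$ is the centered sum over $j$ of the vectors $(Y_j(v_1,v_l]\mathbf 1_{\Lambda_j})_{l\le k}$. Each coordinate of $W''$ has variance at most $24\sigma^2k^{-7}$, so $\mathbf E|W''|^2\le24\sigma^2k^{-6}$.

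The coordinates of $W'$ have standard deviation at most $6\sigma$, and its summands are 1-dependent with coordinates bounded by $6\theta$. Since $\sigma\ge1$, Theorem 3.1 gives

$$\mathcal W(W',W'^*)\le Ck^4\sigma\theta^{1/6}=C\sigma k^{-3}.$$

Restoring $W''$, and its counterpart in $(W',W'')^*$, costs at most $10\sigma k^{-3}$. □

*Proof of Theorem 4.2.* For nonempty $A\subset T$, let $\Psi(A)$ be the largest $x\ge0$ for which some $v\in A$ satisfies

$$\mathbf P\Big\{\max_AS-S(v)<x-5\sqrt u\,D(A)\Big\}\le e^{-u}\qquad\text{for all }u\ge1. \tag{4.9}$$

The value $x=0$ is admissible. A largest value exists because $A$ is finite and the probability is left-continuous in $x$ and tends to 1 as $x\to\infty$. Call a corresponding point $v$ a base point of $A$. With $\Psi(\emptyset)=0$, the function $\Psi$ is nondecreasing under inclusion.

Put $r=36/c_0$, and let $q,a,M,H_l$ be as in (G4). For $q\ge5$ write $k=k_q=2^{2^{q-5}}$, so that $M=k^{64}$. Put $A=\bigcup_lH_l$ and $x=\min_l\Psi(H_l)$. We claim that, for a universal $q_1\ge5$,

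$$\Psi(A)\ge x+\tfrac12c_0a\sqrt{\log k}\qquad\text{if }q\ge q_1\text{ and }a\ge\sigma/k. \tag{4.10}$$

Choose a base point in each $H_l$. These points have mutual distances at least $a/2$. In particular $D(A)\ge a/2$, while $D(H_l)\le2a/r$. Select $v_1<\dots<v_k$ among them by Lemma 4.3, and renumber the sets so that $v_l$ is the base point of $H_l$. We verify (4.9) for $A$, with $v=v_1$ and with the right side of (4.10) in place of $x$.

First let $1\le u\le\log k$. Put $Z=\max_{l\le k}(S(v_l)-S(v_1))$, and let $Z_G$ be the same maximum for $G$. By (G1) and (G2),

$$\mathbf P\{Z_G<y\}\le e^{-3u},\qquad\text{where }y=c_0a\sqrt{\log k}-\sqrt{6u}\,D(A).$$

Let $\psi$ equal 1 on $(-\infty,y-a]$, vanish on $[y,\infty)$, and be linear in between. Composed with the coordinate maximum, it is $a^{-1}$-Lipschitz. So (4.8) and $a\ge\sigma/k$ give

$$\mathbf P\{Z<y-a\}\le e^{-3u}+Ck^{-2}\le e^{-u}(e^{-2}+C/k)\le\tfrac12e^{-u},$$

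provided $q_1$ is large enough. Since $a\le2D(A)$, it follows that

$$\mathbf P\big\{Z<c_0a\sqrt{\log k}-5\sqrt u\,D(A)\big\}\le\tfrac12e^{-u}. \tag{4.11}$$

Next apply (4.9) to $H_1,\dots,H_k$ with $3\log k$ in place of $u$. Outside an event of probability at most $k^{-2}\le\frac12e^{-u}$,

$$\max_{H_l}S-S(v_l)\ge x-\frac{10\sqrt3}{r}\,a\sqrt{\log k}\ge x-\tfrac12c_0a\sqrt{\log k}\qquad\text{for all }l\le k. \tag{4.12}$$

Use (4.12) for an index $l$ at which $Z$ is attained. With (4.11) this shows that, with probability at least $1-e^{-u}$,

$$\max_AS-S(v_1)\ge x+\tfrac12c_0a\sqrt{\log k}-5\sqrt u\,D(A). \tag{4.13}$$

Now let $u>\log k$, $u\ge1$. As $D(A)-D(H_1)\ge a/4$ and $c_0\le1$, the right side of (4.13) is at most $x-5\sqrt u\,D(H_1)$. So (4.9) for $H_1$ alone gives (4.13) with probability at least $1-e^{-u}$. This proves (4.10).

The gain in (4.10) equals $c\,a\,2^{q/2}$ for a universal $c>0$. To cover the remaining cases, define

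$$\epsilon_q=\begin{cases}c\,2^{q/2}\sigma,&q<q_1,\\ c\,2^{q/2}\sigma/k_q,&q\ge q_1,\end{cases}\qquad\qquad\Psi_q=\Psi+\sum_{i\ge q}\epsilon_i.$$

We always have $a\le D(T)\le\sigma$. Hence, if (4.10) does not apply, then $c\,a\,2^{q/2}\le\epsilon_q$, and (4.3) follows from the monotonicity of $\Psi$. Thus (4.3) holds in all cases. Since $\sum_q\epsilon_q\le C\sigma$, (G3) and (G4) yield

$$g(T)\le C\big(\Psi(T)+D(T)+1\big). \tag{4.14}$$

Put $\mu=\operatorname{med}(\operatorname{osc}_TS)$. Taking $u=1$ in (4.9), and noting that $e^{-1}<\frac12$, we get $\Psi(T)\le\mu+5D(T)$.

It remains to bound $D(T)$. Choose $s,t\in T$ with $d(s,t)=D(T)$. If $D(T)\ge1$, Theorem 3.1 in dimension one gives, with $\zeta$ standard normal,

$$\mathbf P\{|S(t)-S(s)|>D(T)/4\}\ge\mathbf P\{|\zeta|\ge\tfrac12\}-CD(T)^{-1/6}.$$

The right side exceeds $\frac12$ once $D(T)$ exceeds a universal constant, and then $\mu\ge D(T)/4$. So $D(T)\le C(\mu+1)$ in every case, and (4.2) follows from (4.14). □

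**Example 4.1.** In model (1.2), $\mathbf E\|G_n\|_\infty$ is of order $\sqrt{nmp}=m\sqrt{Np}$. By (1.3) this is also the order of $\mathbf E\|S_n\|_\infty$ when $Np$ is large. On the other hand, (2.4) gives $\mathbf E\|S_n\|_\infty\le mNp$, which is of smaller order when $Np\to0$. So the lower bound in (1.3) needs an additive term.

## 5. Weak Convergence of the Empirical Process

Convergence $\to_d$ is understood in $\ell^\infty(\mathbb R)$ with the supremum norm, in the sense of [17].

**Assumption 5.1.** The numbers $s_n>0$ satisfy

$$\kappa m/s_n\to0\qquad\text{as }n\to\infty. \tag{5.1}$$

For identically distributed rows we take $\kappa=1$, and this reads $m/s_n\to0$.

**Theorem 5.1.** *Let Assumptions 2.1 and 5.1 hold, and let $\mathcal G$ be a tight Borel random element of $\ell^\infty(\mathbb R)$. Then*

$$S_n/s_n\to_d\mathcal G\qquad\textit{if and only if}\qquad G_n/s_n\to_d\mathcal G. \tag{5.2}$$

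*In that case $\mathcal G$ is a centered Gaussian process.*

*Proof.* Let $Z_n$ be one of the two sequences in (5.2) and $Z_n'$ the other. Suppose that $Z_n\to_d\mathcal G$. For every nonempty $T$,

$$g_n(T)/s_n\le C\big(\operatorname{med}(\operatorname{osc}_TZ_n)+\kappa m/s_n\big). \tag{5.3}$$

For $Z_n=S_n/s_n$ this is Theorem 4.2. For $Z_n=G_n/s_n$ it follows from (G2) and the obvious bound $D_n(T)\le C\operatorname{med}(\operatorname{osc}_TG_n)$.

We begin with the finite-dimensional distributions. By the continuous mapping theorem, $\operatorname{osc}_TZ_n\to_d\operatorname{osc}_T\mathcal G$. So (5.3) with $T=\mathbb R$ shows that $D_n(\mathbb R)/s_n$ is bounded. The values and the increments of $S_n/s_n$ therefore have uniformly bounded variances. They are sums of 1-dependent block contributions bounded by $m/s_n\to0$. By Theorem 3.1, the finite-dimensional distributions of $Z_n$ and $Z_n'$ have the same limits. Hence $\mathcal G$ is centered Gaussian, and only the asymptotic tightness of $Z_n'$ remains to be shown.

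Put $\rho(s,t)=\|\mathcal G(t)-\mathcal G(s)\|_2$. We claim that

$$\sup_{s,t}\big|d_n(s,t)/s_n-\rho(s,t)\big|\to0. \tag{5.4}$$

The functions $x\mapsto|x(t)-x(s)|\wedge1$ on $\ell^\infty(\mathbb R)$ are uniformly bounded and uniformly Lipschitz. Their expectations under $Z_n$ thus converge uniformly in $s,t$ ([17], Section 1.12). By Theorem 3.1 in dimension one, the same then holds under $G_n/s_n$. Writing $h(y)=\mathbf E(|y\zeta|\wedge1)$ with $\zeta$ standard normal, we obtain $h(d_n/s_n)-h(\rho)\to0$ uniformly. The function $h$ is continuous and strictly increasing on $[0,\infty)$, and its arguments here stay bounded. This proves (5.4).

Since $\mathcal G$ is tight and Gaussian, $(\mathbb R,\rho)$ is totally bounded and the paths of $\mathcal G$ are almost surely uniformly $\rho$-continuous ([17], Example 1.5.10). Let $K(\delta)$ be the least number of sets of $\rho$-diameter at most $\delta$ that partition $\mathbb R$. As $\delta\downarrow0$,

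$$\omega(\delta):=\mathbf E\sup_{\rho(s,t)\le\delta}|\mathcal G(t)-\mathcal G(s)|\to0,\qquad\delta^2\log K(\delta)\to0. \tag{5.5}$$

The first relation follows by dominated convergence, as $\mathbf E\|\mathcal G\|_\infty<\infty$. The second is Sudakov's necessary condition for continuity ([12], Corollary 3.19).

Fix $\delta>0$ and such a partition $T_1,\dots,T_{K(\delta)}$. Markov's inequality and the portmanteau theorem give $\limsup_n\operatorname{med}(\operatorname{osc}_{T_i}Z_n)\le3\omega(\delta)$. By (5.3) and (5.4), for large $n$ and all $i$,

$$g_n(T_i)/s_n\le C(\omega(\delta)+\delta),\qquad D_n(T_i)/s_n\le2\delta.$$

Inequality (4.1) holds for $S_n$ by Theorem 4.1, and for $G_n$ by (G2). Apply it to each $T_i$ with $u=\log(K(\delta)/\eta)$, where $0<\eta<1/e$. In view of (5.1),

$$\limsup_{n\to\infty}\mathbf P\Big\{\max_i\operatorname{osc}_{T_i}Z_n'>C\Big(\omega(\delta)+\delta\sqrt{\log(K(\delta)/\eta)}\Big)\Big\}\le\eta.$$

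By (5.5) the threshold tends to zero with $\delta$. Thus $Z_n'$ is asymptotically tight, and $Z_n'\to_d\mathcal G$ ([17], Theorems 1.5.6 and 1.5.4). □

Any tightness criterion for Gaussian processes now gives a limit theorem for $S_n$. The following one is easy to verify.

**Corollary 5.1.** *Let the variables in the $n$-th row have a common c.d.f. $F_n$, and let $F_n$ converge uniformly to a c.d.f. $F$. Suppose that $m/s_n\to0$ and that $s_n^{-2}\,\mathbf{Cov}(S_n(s),S_n(t))\to\Gamma(s,t)$ for all $s,t$. Suppose also that, for some $K<\infty$ and $\alpha>\frac12$,*

$$d_n(s,t)\le Ks_n\Big(\log\frac e{F_n(t)-F_n(s)}\Big)^{-\alpha}\qquad\textit{whenever }F_n(s)<F_n(t). \tag{5.6}$$

*Then $S_n/s_n\to_d\mathcal G$, a centered Gaussian process with covariance $\Gamma$ whose paths are uniformly continuous for $|F(t)-F(s)|$.*

*Proof.* If $F_n(s)=F_n(t)$, then $d_n(s,t)=0$. So by (5.6) the $\varepsilon$-covering number of $(\mathbb R,d_n/s_n)$ is at most $1+\exp((K/\varepsilon)^{1/\alpha})$. Since $\alpha>\frac12$, the entropy integrals converge at zero, uniformly in $n$. Dudley's inequality ([17], Corollary 2.2.8), together with (5.6) and $F_n\to F$, shows that $G_n/s_n$ is asymptotically equicontinuous for the totally bounded semimetric $|F(t)-F(s)|$. Its covariances converge, so $G_n/s_n\to_d\mathcal G$. Now apply Theorem 5.1. □

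**Remark 5.1.** Take $s_n^2=n(2m-1)$. Then $d_n(s,t)^2\le s_n^2|F_n(t)-F_n(s)|$, so (5.6) is automatic, and $m/s_n\to0$ is the same as $m/n\to0$. Convergence in the supremum norm implies convergence in the Skorokhod topology. Corollary 5.1 therefore contains Theorem 5.1 of [8], including its assertion about continuous paths.

**Remark 5.2.** Suppose that the rows are identically distributed and pairwise independent, with $F_n\to F$ uniformly. Corollary 5.1 with $s_n=\sqrt n$ gives $S_n/\sqrt n\to_d\mathcal B\circ F$ whenever $m=o(\sqrt n)$.

**Example 5.1.** In model (1.2) let $m,N\to\infty$ and $s_n^2=nmp$, so that $m/s_n=(Np)^{-1/2}$. On $[0,1]$ we have $G_n/s_n\to_d\mathcal B$ for every choice of $p>0$. If $Np\to\infty$, Theorem 5.1 gives $S_n/s_n\to_d\mathcal B$. If $Np=\lambda$ is fixed, then by (2.4)

$$\mathbf P\{S_n\equiv0\}\ge(1-p)^N\to e^{-\lambda}>0,$$

and $S_n/s_n$ does not converge to $\mathcal B$. Since $\lambda$ may be arbitrarily large, (5.1) cannot be replaced by $m/s_n\le\varepsilon$ for any fixed $\varepsilon>0$. The choice $p=1/m$, $n=\lambda m^2$ shows that the condition $m=o(\sqrt n)$ in Remark 5.2 is sharp in the same sense.

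**Example 5.2.** The factor $\kappa$ cannot be dropped from (5.1), even for $m=1$. Take $L=k^{k+1}$ groups of $k$ variables, all independent, so that $n=kL$. A variable in group $l$ equals $2l-1$ with probability $1/k$, and $2l$ otherwise. On the intervals $[2l-1,2l)$ the process $S_n$ takes independent centered Binomial$(k,1/k)$ values, and it vanishes elsewhere.

Let $s_n=k\to\infty$. Then $\mathbf E\|G_n\|_\infty\le\sqrt{2\log(2L)}=o(k)$, so $G_n/s_n\to_d0$. However, with probability $1-(1-k^{-k})^L\to1$ some group lies entirely at its left point, and then $\|S_n\|_\infty=k-1$.

## 6. Application to Truncated Linear Processes

Truncated linear processes with power-law coefficients are the motivating example in [8], Section 6. We determine the limit of their empirical process in a long range dependent case with normal innovations. Let $\frac12<\delta<1$ and $a_k=(1+k)^{-\delta}$. With i.i.d. standard normal $\varepsilon_i$, put

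$$X_{n,i}=c_n\sum_{k=0}^{m-1}a_k\varepsilon_{i-k},\qquad c_n^{-2}=\sum_{k=0}^{m-1}a_k^2,\qquad\tau_n=c_n^2\Big(\sum_{k=0}^{m-1}a_k\Big)^2. \tag{6.1}$$

The $X_{n,i}$ are standard normal and $(m-1)$-dependent, and $\tau_n$ is of order $m^{2-2\delta}$.

**Corollary 6.1.** *In model (6.1) let $m\to\infty$ and $m=o(n^{1/(2\delta)})$. Then*

$$S_n/\sqrt{n\tau_n}\to_d\zeta\,\varphi, \tag{6.2}$$

*where $\zeta$ is a standard normal variable and $\varphi$ is the standard normal density.*

*Proof.* Put $s_n^2=n\tau_n$. The condition on $m$ gives $m/s_n\to0$ and $m/n\to0$. The correlations $r_n(h)$ are nonnegative, with $\sum_{h\in\mathbb Z}r_n(h)=\tau_n\to\infty$. By the Cauchy–Schwarz inequality, $\sup_nr_n(h)\to0$ as $|h|\to\infty$. Hence $\sum_hr_n(h)^2=o(\tau_n)$.

For a standard bivariate normal pair $(X,X')$ with correlation $r\ge0$, the Hermite expansion gives, for bounded $f$,

$$\mathbf{Cov}(f(X),f(X'))\le r\,\mathbf{Var}f(X),$$

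and also

$$\big|\mathbf{Cov}(\mathbf 1\{X\le s\},\mathbf 1\{X'\le t\})-r\varphi(s)\varphi(t)\big|\le r^2.$$

The first bound yields $d_n(s,t)^2\le s_n^2\,\mathbf P\{s<X\le t\}$ for $s<t$, and so (5.6). The second shows that the normed covariances converge to $\varphi(s)\varphi(t)$. Corollary 5.1 now applies. □

The limit in (6.2) has the form found by Dehling and Taqqu [6] for untruncated long range dependent Gaussian sequences. Since $\tau_n/m\to0$, the norming $\sqrt{n(2m-1)}$ gives the limit zero in this model.
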